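\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\Bias}{Bias}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\mle}{\widehat{A}_{\mathcal{S}}}
\newcommand{\supA}{\breve{\mathcal{S}}(A)}
\newcommand{\asd}{\operatorname{ASD}_{\mathcal{S}}(A,\mu)}
\newcommand{\aG}{\widehat{\alpha}_{\mathrm{GMM}}}
\newcommand{\mG}{\widehat{\mu}_{\mathrm{GMM}}}
\newcommand{\AG}{\widehat{A}_{\mathrm{GMM}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem*{asddef}{Anomalous Subset Distribution (ASD)}

\title{A Short Proof of Asymptotic Unbiasedness in Maximum Likelihood Estimation of Structured Anomalies}
\author{Claude}
\date{Autonomous unpublished manuscript}

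\begin{document}
\maketitle

\begin{abstract}
A structured anomaly is a subset of a dataset that has an elevated mean and belongs to a prescribed family, such as intervals or connected subgraphs. Chitra, Ding, Lee and Raphael showed that the Maximum Likelihood Estimator (MLE) of the anomaly has asymptotically unbiased size, provided that sub-exponentially many sets in the family contain the anomaly and that the MLE is one of them with probability tending to one. In this work, we prove their theorem in a few lines from one Gaussian tail bound and one union bound. The proof removes two of their hypotheses and gives a finite-sample bound with the optimal dependence on the number of sets. We also give a short proof of their guarantee for a mixture model estimator, correcting one constant in its statement.
\end{abstract}

\section{Introduction}

Locating the unusual part of a dataset is a basic task in statistics and machine learning. In sequential data one looks for an interval \cite{Jeng}; in matrix data, for a submatrix \cite{Liu}; in spatial data, for a disease cluster \cite{Kulldorff}; and in network data, for a connected subgraph \cite{ACD,NetMix}. In each case the candidates form an \emph{anomaly family}, and the maximum likelihood estimator (MLE) selects the candidate with the highest score.

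How well this works depends on the family. Estimators of this kind have recovery guarantees for intervals \cite{Jeng} and, with a penalty, for submatrices \cite{Liu}, while for connected subgraphs the MLE tends to be too large \cite{NetMix}. Chitra, Ding, Lee and Raphael \cite{CDLR} related these findings to the number of candidates that contain the anomaly. Their main theorem states that if this number is sub-exponential, and the MLE contains the anomaly with high probability, then the size of the MLE is asymptotically unbiased.

Their proof, the only one we know of, uses seven lemmas. It restricts the MLE to at most half of the data, splits its score into an anomalous part and a remainder, and bounds the two parts separately. It then conditions on four events and solves the resulting inequalities for the number of candidates. This leads to two questions: (1) Is there a direct proof? (2) At what rate does the bias vanish?

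We answer both.\footnote{Proofs appear in the Appendix. Appendix \ref{app:main} contains the entire proof of the main theorem and depends on no other result in this paper.} First, we observe that the difference between the score of a candidate and the score of the anomaly is a single normal random variable. Its mean and variance show that the chance of selecting the candidate decays exponentially in the number of points it misclassifies. A union bound then gives the theorem, together with the optimal rate. Next, in an independent argument, we shorten the analysis of the mixture model estimator of \cite{CDLR}.

The tools are classical. Summing pairwise Gaussian error probabilities is the union bound of maximum likelihood decoding, which Krishnamurthy \cite{Krishnamurthy} applies to exact recovery in structured normal means problems. The distance between sets that we use is the metric of Arias-Castro, Cand\`es and Durand \cite[Eq.~(1.3)]{ACD}. Liu and Arias-Castro \cite{Liu} compare penalized scores of candidates with that of the anomaly in the case of submatrices. Our contribution is to notice that these tools, with a one-line comparison between that metric and the Hamming distance, replace the whole argument of \cite{CDLR}.

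\section{Background: Anomaly Families and the MLE}

\subsection{Problem Formulation}

We keep the notation of \cite{CDLR}. Let $\cS$ be a family of nonempty subsets of $[n]=\{1,\dots,n\}$. We write $\mathbf{1}_S\in\mathbb{R}^n$ for the indicator vector of $S$, and $\triangle$ for symmetric difference.

\begin{asddef}
For an anomaly $A\in\cS$ and a mean $\mu>0$, the notation $\X\sim\asd$ means that $\X=(X_1,\dots,X_n)\sim N(\mu\mathbf{1}_A,I_n)$.
\end{asddef}

Throughout, $\alpha=|A|/n$ and $Z$ denotes a standard normal variable. In asymptotic statements $\cS$ and $A$ depend on $n$, and \emph{sub-exponential} means $e^{o(n)}$.

\subsection{The MLE and its Bias}

The estimator studied in \cite{CDLR} is
\[
\mle=\argmax_{S\in\cS}\Gamma(S),\qquad \Gamma(S)=\frac{1}{\sqrt{|S|}}\sum_{i\in S}X_i ,
\]
where ties have probability zero. The two quantities to be related are the bias of its normalized size and the collection of candidates containing the anomaly:
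\[
\Bias(|\mle|/n)=E\big[|\mle|/n\big]-\alpha,\qquad \supA=\{S\in\cS: S\supseteq A\}.
\]

\section{Bounding MLE Bias by Pairwise Comparison}

Our main result is a new proof of the following theorem.

\begin{theorem}\label{thm:main}
Fix $\mu>0$ and $0<\alpha\le1$, and let $\X\sim\asd$ with $|A|=\alpha n$. If $|\supA|=e^{o(n)}$ and $P(A\subseteq\mle)\to1$, then $\Bias(|\mle|/n)\to0$. In fact, $E|\mle\triangle A|/n\to0$.
\end{theorem}

This is \cite[Theorem 1]{CDLR} without the hypotheses $\alpha<0.5$ and $|\cS|=\Omega(n)$. It follows by summing the next bound over the sets in $\supA$ that are far from $A$.

\begin{lemma}\label{lem:pair}
Let $\X\sim\asd$ with $|A|=\alpha n$. For every $S\in\cS$,
\[
P(\mle=S)\le \exp\big(-\alpha\mu^2\,|S\triangle A|/8\big).
\]
\end{lemma}

The lemma holds for candidates of every size, so no preliminary bound on $|\mle|$ is needed. It also treats the noise inside and outside $A$ together, so there are no events to condition on.

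\subsection{A Finite-Sample Bound}

Integrating the same union bound gives a rate.

\begin{corollary}\label{cor:rate}
Let $\X\sim\asd$ with $|A|=\alpha n$. For every nonempty subfamily $\cF\subseteq\cS$,
\[
\big|\Bias(|\mle|/n)\big|\le\frac{E|\mle\triangle A|}{n}\le P(\mle\notin\cF)+\frac{8(1+\log|\cF|)}{\alpha\mu^2n}.
\]
\end{corollary}

Since this holds for each $n$, it allows $\alpha$ and $\mu$ to vary with $n$. Two choices of $\cF$ are of interest.
\begin{itemize}
\item $\cF=\supA$. Fix $\alpha,\mu,\gamma>0$. If $P(A\subseteq\mle)\to1$ and the bias is at least $\gamma$, then
\[
\tfrac1n\log|\supA|\ge \alpha\mu^2\gamma/8-o(1).
\]
The key lemma in \cite[Section 3]{CDLR} gives this conclusion with the constant $\frac12\mu^2\alpha^2\big(\sqrt{1+\gamma/(4\alpha)}-1\big)^2$. That constant is smaller, because $(\sqrt{1+x}-1)^2<x$ for $x>0$. Thus we also recover the quantitative form of their theorem.

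\item $\cF=\cS$. Now the probability term is zero, and no containment hypothesis is needed. For fixed $\alpha$ and $\mu$, the bias is $O(\log n/n)$ for intervals, where $|\cS|\le n^2$, and $O(n^{-1/2})$ for submatrices of a square matrix, where $|\cS|\le4^{\sqrt n}$.
\end{itemize}

For fixed $\alpha$ and $\mu$, the order $\log|\supA|/n$ cannot be improved in general.

\begin{proposition}\label{prop:sharp}
Let $D\subseteq[n]\setminus A$ and $\cS=\{A\cup B:B\subseteq D\}$, so that $|\supA|=2^{|D|}$ and $A\subseteq\mle$ always. If $\X\sim\asd$, then $\Bias(|\mle|/n)\ge c|D|/n$, where $c>0$ depends only on $\alpha$ and $\mu$.
\end{proposition}

\section{Simplifying the Analysis of Mixture Models}

For large families, \cite{CDLR} propose fitting a Gaussian mixture model (GMM) to the data. With $\psi(x)=e^{-x^2/2}$, the GMM likelihood is proportional to
\[
L(a,m)=\prod_{i=1}^n f_i(a,m),\qquad f_i(a,m)=a\,\psi(X_i-m)+(1-a)\,\psi(X_i).
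\]
Let $(\aG,\mG)$ maximize $L$ over $[0,1]\times[0,\infty)$. A maximizer exists because $L$ is continuous and is nonincreasing in $m$ for $m\ge\max_iX_i$. The \emph{responsibilities} are
\[
\widehat r_i=\aG\,\psi(X_i-\mG)/f_i(\aG,\mG).
\]

In the regime $\mu\ge C\sqrt{\log n}$ considered in \cite{CDLR}, the fit nearly equals what one would compute knowing $A$. Let $\overline X_A$ be the average of the $X_i$ over $i\in A$.

\begin{theorem}\label{thm:gmm}
Fix $0<\alpha<0.5$, and let $\X\sim\asd$ with $|A|=\alpha n$ and $\mu\ge24\sqrt{\log n}$. For all large $n$, with probability at least $1-n^{-2}$,
\[
|\aG-\alpha|\le n^{-2},\qquad |\mG-\overline X_A|\le n^{-2},\qquad \max_i|\widehat r_i-1(i\in A)|\le n^{-2}.
\]
\end{theorem}

The analysis in \cite{CDLR} compares likelihoods in six sub-cases. We instead use one crude comparison to locate the maximizer roughly, and then read off its value from the likelihood equations, which are the fixed-point equations of the EM algorithm \cite{DLR}. The fact that good separation makes responsibilities nearly $0$ or $1$ is familiar from analyses of EM such as \cite{DS}.

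\subsection{Consequences for the GMM-based Estimator}

The estimator $\AG$ of \cite{CDLR} maximizes $\sum_{i\in S}\widehat r_i$ over those $S\in\cS$ with $\big||S|-\aG n\big|\le\sqrt{\log n/n}$. If there is no such set, define it arbitrarily.

\begin{corollary}\label{cor:gmm}
Under the hypotheses of Theorem \ref{thm:gmm}, the following hold for all large $n$.
\begin{enumerate}
\item[(a)] $P(\AG=A)\ge1-n^{-2}$, and hence $|\Bias(|\AG|/n)|\le n^{-2}$.
\item[(b)] With probability at least $1-1/n$, both $|\aG-\alpha|\le n^{-2}$ and $|\mG-\mu|\le b\sqrt{\log n/n}$, where $b=\sqrt{2/\alpha}$. This fails for every smaller constant $b>0$.
\end{enumerate}
\end{corollary}

Part (a) implies the unbiasedness and error guarantees for $\AG$ in \cite[Corollaries 1 and 2]{CDLR}. Part (b) corresponds to \cite[Theorem 3]{CDLR}, which asserts $|\aG-\alpha|\le\sqrt{\log n/n}$ and takes $b=3$ for all $\alpha$. It proves that statement for $\alpha\ge2/9$, and shows that for $\alpha<2/9$ the constant $3$ must be raised to $\sqrt{2/\alpha}$.

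\section{Conclusion}

The unbiasedness theorem of \cite{CDLR} follows from comparing each candidate directly with the anomaly. A candidate with $k$ misclassified points is selected with probability at most $e^{-\alpha\mu^2k/8}$, and sub-exponentially many candidates cannot offset this when $k$ is proportional to $n$. Our argument bounds the bias from above. It does not address the claim in \cite[Theorem 2]{CDLR} about the unstructured family, or the general question of which exponential-size families make the MLE biased.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{Main Lemma}

\begin{proof}[Proof of Lemma \ref{lem:pair}]
We may assume $S\ne A$. In terms of the unit vectors $u_S=\mathbf{1}_S/\sqrt{|S|}$, we have $\Gamma(S)=\langle\X,u_S\rangle$ and $E[\X]=\mu\sqrt{\alpha n}\,u_A$. Let $d=\|u_S-u_A\|$. Then $\langle u_A,u_S-u_A\rangle=-d^2/2$, so
\[
\Gamma(S)-\Gamma(A)=\langle\X,u_S-u_A\rangle\sim N\big(-\tfrac12\mu\sqrt{\alpha n}\,d^2,\;d^2\big).
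\]
If $\mle=S$, this variable is nonnegative. The tail bound $P(Z\ge x)\le e^{-x^2/2}$ for $x\ge0$ therefore gives
\[
P(\mle=S)\le P\big(Z\ge\tfrac12\mu\sqrt{\alpha n}\,d\big)\le e^{-\alpha\mu^2nd^2/8}.
\]
Finally, $nd^2\ge|S\triangle A|$, because each coordinate in $S\triangle A$ contributes $1/|S|$ or $1/|A|$ to $d^2$, and both are at least $1/n$.
\end{proof}

\subsection{Proof of Theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $Y=|\mle\triangle A|/n$, so that $\big||\mle|/n-\alpha\big|\le Y\le1$, and fix $\varepsilon>0$. If $Y>\varepsilon$, then either $A\not\subseteq\mle$, or $\mle$ is a set $S\in\supA$ with $|S\triangle A|>\varepsilon n$. By Lemma \ref{lem:pair} and a union bound,
\[
\big|\Bias(|\mle|/n)\big|\le E[Y]\le\varepsilon+P(Y>\varepsilon)\le\varepsilon+P(A\not\subseteq\mle)+|\supA|\,e^{-\alpha\mu^2\varepsilon n/8}.
\]
The last two terms tend to $0$ by hypothesis, and $\varepsilon$ is arbitrary.
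\end{proof}

\section{Proofs of Corollary \ref{cor:rate} and Proposition \ref{prop:sharp}}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
The first inequality holds because $\big||\mle|-|A|\big|\le|\mle\triangle A|$. Let $\lambda=\alpha\mu^2/8$. By Lemma \ref{lem:pair}, the probability that $\mle\in\cF$ and $|\mle\triangle A|>t$ is at most $|\cF|e^{-\lambda t}$. Hence
\[
E|\mle\triangle A|\le nP(\mle\notin\cF)+\int_0^\infty\min\{1,|\cF|e^{-\lambda t}\}\,dt
= nP(\mle\notin\cF)+\frac{1+\log|\cF|}{\lambda}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Fix $i\in D$ and let $W=\sum_{j\ne i}|X_j|/|A|$. Suppose $S\in\cS$ omits $i$, and let $s$ be its size and $x$ the average of its observations. Then $|x|\le W$, and
\[
\Gamma(S\cup\{i\})>\Gamma(S)\iff X_i>\big(\sqrt{s(s+1)}-s\big)\,x .
\]
The coefficient of $x$ lies in $(0,1)$, so $X_i>W$ forces $i\in\mle$. Now $W$ is independent of $X_i$ and $E[W]\le(1+\mu)/\alpha$. Markov's inequality gives
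\[
P(i\in\mle)\ge\tfrac12P\big(Z>2(1+\mu)/\alpha\big)=:c .
\]
Summing over $i\in D$ yields $E|\mle|-|A|\ge c|D|$.
\end{proof}

\section{Proofs of Theorem \ref{thm:gmm} and Corollary \ref{cor:gmm}}

\begin{proof}[Proof of Theorem \ref{thm:gmm}]
Let $\xi_i=X_i-E[X_i]$. We work on the event that $\max_i|\xi_i|\le\mu/8$ and $\sum_i\xi_i^2\le2n$. By the Gaussian tail bound, and Markov's inequality with $E[e^{Z^2/4}]=\sqrt2$, this event fails with probability at most $2ne^{-\mu^2/128}+(2/e)^{n/2}$, which is below $n^{-2}$ for large $n$. Set $c=(2e)^{-1/\alpha}$, and take $n$ large enough that $\psi(\mu/8)<c/2$.

We first locate the maximizer $(a,m)=(\aG,\mG)$ roughly. We have
\[
L(a,m)\ge L(\tfrac12,\mu)\ge\prod_{i=1}^n\tfrac12\psi(\xi_i)\ge(2e)^{-n}=c^{\alpha n}.
\]
All factors of $L$ are at most $1$, and both $A$ and its complement have at least $\alpha n$ elements. So there are $i\in A$ and $j\notin A$ with $f_i(a,m)\ge c$ and $f_j(a,m)\ge c$.

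Since $X_i\ge7\mu/8$, we have $\psi(X_i)<c/2$, and so $a\,\psi(X_i-m)>c/2$. This gives $a>c/2$ and $|X_i-m|<\mu/8$, whence $|m-\mu|\le\mu/4$. Each $X_k$ is therefore within $3\mu/8$ of its own center ($m$ if $k\in A$, and $0$ otherwise) and at least $5\mu/8$ from the other center. In particular $\psi(X_j-m)<c/2$, which gives $1-a>c/2$. Comparing the two terms of $f_k(a,m)$, we obtain for every $k$
\begin{equation}\label{eq:resp}
|\widehat r_k-1(k\in A)|\le\frac{\psi(5\mu/8)}{(c/2)\,\psi(3\mu/8)}=\frac2c\,e^{-\mu^2/8}=:\eta .
\end{equation}

We have shown that $0<a<1$ and $m>0$, so both partial derivatives of $\log L$ vanish at $(a,m)$. That is,
\[
\sum_k\widehat r_k=an,\qquad \sum_k\widehat r_k\,(X_k-m)=0 .
\]
Replace $\widehat r_k$ by $1(k\in A)$ in these equations. By \eqref{eq:resp} and $|X_k-m|\le2\mu$, we get $|a-\alpha|\le\eta$ and $|m-\overline X_A|\le2\mu\eta/\alpha$. Since $\mu\ge24\sqrt{\log n}$, both $\eta$ and $2\mu\eta/\alpha$ are at most $n^{-2}$ for large $n$.
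\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gmm}]
(a) On the event of Theorem \ref{thm:gmm} we have $\big|\aG n-|A|\big|\le1/n$. For large $n$, the size constraint defining $\AG$ is then equivalent to $|S|=|A|$. The responsibilities are above $1/2$ on $A$ and below $1/2$ elsewhere, so $A$ is the unique maximizer.

(b) We have $\sqrt{\alpha n}\,(\overline X_A-\mu)\sim N(0,1)$, and $P(|Z|>x)=\Theta(e^{-x^2/2}/x)$ as $x\to\infty$. Thus, for fixed $b>0$ and either choice of sign,
\[
P\Big(|\overline X_A-\mu|>b\sqrt{\log n/n}\pm n^{-2}\Big)=\Theta\Big(n^{-\alpha b^2/2}\big/\sqrt{\log n}\Big).
\]
By Theorem \ref{thm:gmm}, the probability that one of the two inequalities in (b) fails lies between these two probabilities, up to an additive $n^{-2}$. It is therefore $o(1/n)$ when $b=\sqrt{2/\alpha}$, and exceeds $1/n$ for large $n$ when $b<\sqrt{2/\alpha}$.
\end{proof}

\end{document}
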